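\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{How Many Agents Must Be Asked?\\ Regret and Feedback Size in Fair and Stable Online Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A planner allocates resources to $K$ agents for $T$ periods and hears from only $m$ of them in each period. We study the fairness of the rewards that agents actually realize, allowing these rewards to be correlated. For every rank-based welfare function, including max-min, Gini and quantile welfare, we determine the minimax regret in terms of $K$, $m$, $T$ and the number of allocations. The upper and lower bounds differ by a factor $O(\log^{5/2}T)$ with an absolute constant. For max-min fairness with a fixed number of allocations and $K\ge\log^2T$, the regret is $T^{1-\beta/2}$ up to logarithms, where $\beta=\min\{1,(m+1)/(K-m)\}$. Asking half of the agents is thus essentially as good as asking all of them. Average regret vanishes exactly when $m\gg\max\{\sqrt K,K/\log T\}$. The same threshold governs envy, whereas pairwise stability needs order $K^{2/3}$ reports.
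\end{abstract}

\section{Introduction}
An allocation is commonly judged by how its worse-off recipients fare, but a planner can rarely ask every recipient. A food bank may serve thousands of households in a week and reach only a few of them afterwards. The outcomes of these households are also dependent, since one late truck or spoiled shipment affects many at once. Whether everyone was served in a given week is a property of the joint outcome, of which the planner sees a small part.

Bhattacharya, Nguyen, Sun and Tawarmalani \cite{BNST} introduced online allocation under such a feedback limit. They showed that one report per period, or a small constant number, gives sublinear regret for max-min fairness, envy and stability, each evaluated at the agents' \emph{mean} rewards. They asked whether more complex objectives can require more reports, and how regret trades off against the size of the feedback.

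If the objective depends only on means, a single report is never an obstacle to learning: the planner can repeat an allocation $K$ times and ask a different agent each time. We therefore study these questions for \emph{realized} rewards, which is the ex post view of fairness \cite{Myerson,Fleurbaey}. Reports from different periods can then no longer be assembled into one outcome.

We make three contributions. First, we determine the trade-off for every welfare function that is a weighted sum of ranked rewards (Theorem~\ref{thm:main}). One formula gives the minimax regret for all population sizes, feedback sizes and horizons, up to a power of $\log T$. The lower bound allows the planner to choose respondents adaptively, while the upper bound samples them uniformly. In the worst case, active selection therefore gains at most a logarithmic factor.

Second, we evaluate the formula for max-min fairness (Theorem~\ref{thm:maxmin}). Below order $\sqrt K$ reports, a constant loss per period persists forever. In a large population, the regret exponent falls continuously from $1$ to $1/2$ as the fraction of agents asked rises to one half, and it is constant thereafter. Other objectives behave differently. Two reports suffice for the Gini mean, while the median requires all but $O(\log T)$ agents.

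Third, we treat the other two criteria of \cite{BNST}. Envy has the same threshold as max-min fairness (Theorem~\ref{thm:envy}). For stable matching, order $K^{2/3}$ reports are necessary and sufficient for small constant average regret (Theorem~\ref{thm:stable}).

As in \cite{BNST}, the resource we count is feedback. We do not address the running time of optimization over allocations.

\subsection{Related Works}
\textit{Fair allocation and matching with bandit learning:} Most of this literature evaluates mean or cumulative rewards and observes every agent \cite{Bistritz,Liu,Zhang,Harada}. The limit on the number of respondents comes from \cite{BNST}. Han, Wang and Chen \cite{Han} relate regret to the degree of a nonlinear reward when the aggregate reward itself is observed. In our problem it is never observed.

\textit{Estimation from partial samples:} The link between degree and unbiased estimation goes back to Halmos \cite{Halmos}. The closest statistical problem is lossy population recovery \cite{MS,DOS,PSW}, which asks for the probability of one binary string when coordinates are erased independently. Polyanskiy, Suresh and Wu \cite{PSW} found its exact exponent and the transition at erasure rate $1/2$. The exponent in Theorem~\ref{thm:maxmin}(i) is the counterpart of theirs, and we use their bias--range linear program as our estimator. Their lower bound takes the dimension to be polynomial in the sample size. Ours needs only $K\ge\log^2T$ and allows adaptive queries, and Theorem~\ref{thm:main} covers every rank-based functional and every $K$. Threshold functionals under binomial sampling, which corresponds to $K=\infty$, are studied in \cite{Majority}.

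\textit{Polynomial approximation and indistinguishability:} The scale $\sqrt K$ comes from approximate inclusion--exclusion \cite{LN,KLS}. Its dual form is bounded indistinguishability \cite{BIVW}, for which trade-offs with unspecified constants in the exponent appear in \cite{BW,HV}. If two symmetric distributions agree on every $k$ bits, their $m$-bit marginals are within $O(m^{3/2})e^{-k^2/(1156m)}$ for $m\le K/64$ \cite{BMTW}. Williamson obtained bounds that are sharp up to powers of $K$ when $m=k+1$ \cite{W21}, and later analyzed hypergeometric sampling through Hahn polynomials \cite{W26}. We start from the same diagonalization. It controls Euclidean norms, and a direct passage to uniform norms loses a power of $K$. Our main technical step, Lemma~\ref{lem:mult}, removes this loss and keeps the exact singular values. It uses the known classification of $SU(2)$-covariant channels \cite{AlN,ARS}.

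\section{Rank-Based Fairness for Realized Rewards}\label{sec:rank}
There are $K$ agents and a finite set $\M$ of $A\ge2$ allocations. In period $t$, allocation $\phi$ would give agent $j$ the reward $X^j_t(\phi)\in[0,1]$. In an \emph{allocation market}, $X^j_t(\phi)=v^j_t(\phi(j))$, where $\phi(j)$ is her bundle and $v_t^j$ is her current valuation. Rewards may be arbitrarily dependent across agents and periods, but they do not react to the planner's choices.

In each period the planner chooses $\phi_t$ and then asks $m$ agents, where $1\le m<K$. Each respondent may be chosen after hearing the previous ones. We consider two kinds of feedback. An \emph{own report} reveals $X_t^j(\phi_t)$. A \emph{full report} reveals $X_t^j(\phi)$ for all $\phi$, as when the agent states her valuation. Put
\[
\Gamma=A\quad\text{for own reports},\qquad \Gamma=\log A\quad\text{for full reports}.
\]

A function $f:\{0,\dots,K\}\to\mathbb R$ defines the \emph{rank-based welfare}
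\begin{equation}\label{eq:W}
W_f(x)=\int_0^1f\bigl(\#\{j:x_j>u\}\bigr)\,du .
\end{equation}
It gives weight $f(s)-f(s-1)$ to the $s$-th largest reward. The choice $f(s)=\one\{s=K\}$ gives $\min_jx_j$. Convex nondecreasing $f$ with $f(0)=0$ give the generalized Gini family. The regret of a policy is
\[
R_T=\max_{\phi\in\M}\ \E\sum_{t=1}^T\Bigl(W_f(X_t(\phi))-W_f(X_t(\phi_t))\Bigr),
\]
and $R_T^*$ denotes its minimax value over policies and reward processes. Throughout, $T\ge3$, and $c,C$ are positive absolute constants unless stated otherwise.

\subsection{A Special Example: Parity}
Consider two allocations with binary rewards. Under the first, the set of agents who receive $0$ is uniform among sets of even size. Under the second, it is uniform among sets of odd size. Any $K-1$ reports are independent fair coins in both cases. Yet the expected minimum rewards are $2^{1-K}$ and $0$. Max-min regret is therefore linear even when $m=K-1$.

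This loss is exponentially small, so the example says little about a large market at a realistic horizon. A useful answer must weigh the size of each hidden effect against the time needed to detect it.

\subsection{Our Algorithm and Regret Analysis}
Two sequences measure these quantities. Let $E_k(f)$ be the least uniform error with which a polynomial of degree at most $k$ approximates $f$ on $\{0,\dots,K\}$. Let
\begin{equation}\label{eq:z}
z_k=\prod_{r=m+1}^{K}\Bigl(1-\frac{k(k+1)}{r(r+1)}\Bigr),\qquad 0\le k\le m+1,
\end{equation}
so that $1=z_0>z_1>\dots>z_{m+1}=0$. The number $z_k$ measures how much of a degree-$k$ signal survives sampling. Define
\begin{equation}\label{eq:Psi}
\Psi(\tau)=\Psi_{K,m}(\tau)=\max_{1\le k\le m+1}\frac{E_{k-1}(f)}{\sqrt{1+\tau z_k}} .
\end{equation}

Our algorithm does not evaluate the welfare of the respondents directly, since that would be biased. Let
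\[
H(s,x)=\binom sx\binom{K-s}{m-x}\Big/\binom Km
\]
be the probability that a uniform sample of $m$ agents contains $x$ members of a given set of size $s$. For a function $g$ on $\{0,\dots,m\}$, the sample statistic $W_g$ has expectation $W_{Hg}$. Algorithm~\ref{alg} chooses $g$ to balance bias against range.

\begin{algorithm}[ht]
\caption{Sampled Welfare Algorithm}\label{alg}
Find $g\in\mathbb R^{m+1}$ and $g_\circ\in\mathbb R$ minimizing $\|f-g_\circ-Hg\|_\infty+\sqrt{\Gamma/T}\,\|g\|_\infty$\;
Start Hedge (full reports) or the INF bandit algorithm (own reports) on $\M$\;
\For{$t=1,\dots,T$}{
Implement the allocation $\phi_t$ drawn by the learner\;
Ask a uniformly random set $S_t$ of $m$ agents\;
Give the learner the payoff $W_g\bigl((X^j_t(\phi))_{j\in S_t}\bigr)$ for each observed $\phi$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $f,K,m,A,T$ and either kind of report,
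\[
c\,T\,\Psi\!\left(\frac{T\log^2T}{\Gamma}\right)\ \le\ R_T^*\ \le\ C\,T\,\Psi\!\left(\frac{T}{\Gamma\log^3T}\right).
\]
Algorithm~\ref{alg} attains the upper bound. The lower bound holds even for binary rewards that are i.i.d.\ across periods.
\end{theorem}

Since $\Psi(\tau/\lambda)\le\sqrt\lambda\,\Psi(\tau)$ for $\lambda\ge1$, the two sides differ by at most $C\log^{5/2}T$. As $T\to\infty$, the average regret is of order $E_m(f)$. Hence sublinear regret is possible exactly when $f$ is a polynomial of degree at most $m$. At finite horizons, $z_k\approx e^{-k^2(1/m-1/K)}$ for $k\ll m$. The planner can then learn the part of the objective whose degree is below roughly
\[
\min\Bigl\{m,\ \sqrt{\tfrac{mK}{K-m}\log(T/\Gamma)}\Bigr\}.
\]

The main difficulty in the proof is to avoid any power of $K$ or $m$, which would make the theorem empty for large populations. We write smooth spectral truncations of $H$ as signed combinations of stochastic matrices and bound the sum of the absolute coefficients. This one estimate gives both the estimator and the hard instances.

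Theorem~\ref{thm:main} concerns the worst market with $A$ allocations. For the usual fairness objectives, a richer feasible set does not remove the obstruction.

\begin{proposition}\label{prop:market}
Let $f$ be nondecreasing and superadditive with $f(0)=0$. Consider any allocation market with two feasible allocations $\phi_0,\phi_1$ such that $\phi_0(j)\ne\phi_1(j)$ for all $j$. Every policy has $R_T\ge cT\Psi(T\log^2T)$ for some i.i.d.\ valuations, even with full reports.
\end{proposition}

This covers all generalized Gini objectives in the unit demand market with $N\ge K$ goods and all matchings feasible. There $\Gamma\le K\log N$ for full reports. With own reports $\Gamma$ is exponential, but this can be avoided when goods come in few types.

\begin{proposition}\label{prop:types}
Suppose each agent receives one of $N\ge2$ types of good, $m\ge N$, and every assignment of types to $m$ agents extends to a feasible allocation. With own reports, some policy achieves
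\[
R_T\le C\,T^{2/3}E_0(f)+C\,T\,\Psi_{K,\lfloor m/N\rfloor}\!\left(\frac{T^{2/3}}{K\log N\,\log^3T}\right).
\]
\end{proposition}

The next examples show how widely the trade-off varies.

\begin{corollary}\label{cor:examples}
Let $K$ be even and fix $A$, on which constants may depend.
\begin{enumerate}
\item[(i)] For the Gini mean, $f(s)=(s/K)^2$, the minimax regret is linear if $m=1$. It is $\sqrt T$ up to powers of $\log T$ if $m\ge2$.
\item[(ii)] For the average reward of the worse-off half, $f(s)=(2s/K-1)^+$, and $m\le\min\{cK,\sqrt T\}$, we have $R_T^*=\Theta\bigl(T/\min\{m,\sqrt{m\log T}\}\bigr)$.
\item[(iii)] For the median, $f(s)=\one\{s>K/2\}$, we have $R_T^*\ge cT$ whenever $K-m\ge C\log T$.
\end{enumerate}
\end{corollary}

\section{Max-Min Fairness}\label{sec:maxmin}
We now take $W_f(x)=\min_jx_j$. The trade-off is governed by the ratio of agents asked to agents not asked,
\[
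\beta=\min\Bigl\{1,\frac{m+1}{K-m}\Bigr\}.
\]

\begin{theorem}\label{thm:maxmin}
For max-min fairness the following hold.
\begin{enumerate}
\item[(i)] If $K\ge\log^2T$ and $T\ge\Gamma$, then
\[
\frac{c}{\log^{3/2}T}\ \le\ \frac{R_T^*}{\Gamma^{\beta/2}\,T^{1-\beta/2}}\ \le\ C\log^{3/2}T .
\]
\item[(ii)] For every $K$ and $T\ge\Gamma^2$,
\[
c\,e^{-C\lambda}\le R_T^*/T\le C\,e^{-c\lambda},\qquad\text{where }\lambda=\frac mK\min\{m,\log T\}.
\]
\end{enumerate}
\end{theorem}

In a large population, asking a quarter of the agents gives regret about $T^{5/6}$. Asking a third gives $T^{3/4}$, and asking half gives the full-feedback rate $\sqrt T$. By (ii), average regret tends to zero along a sequence of markets if and only if
\begin{equation}\label{eq:threshold}
\frac{m}{\max\{\sqrt K,\ K/\log T\}}\longrightarrow\infty .
\end{equation}
A longer horizon thus substitutes for a larger survey only logarithmically, and only down to $\sqrt K$ respondents.

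\section{Minimal Envy Fairness}\label{sec:envy}
Let $K$ agents be matched to $K$ goods, with all matchings feasible. A respondent reveals her current valuation $v^j_t$, which takes values in $[0,1]$. The loss in period $t$ is the realized maximum envy
\[
ev_t(\phi)=\max_{j,j'}\bigl(v_t^j(\phi(j'))-v_t^j(\phi(j))\bigr).
\]
Regret is measured against the best fixed matching.

\begin{theorem}\label{thm:envy}
Let $m<K-1$, and let $\Psi$ be the function \eqref{eq:Psi} for max-min fairness. The minimax envy regret lies between
\[
c\,T\,\Psi_{K-1,m}(T\log^2T)\qquad\text{and}\qquad C\,T\,\Psi_{K,m}\!\left(\frac{T}{K\log K\,\log^3T}\right).
\]
For $T\ge K^2$, the average regret tends to zero if and only if \eqref{eq:threshold} holds.
\end{theorem}

Although envy compares two agents, one valuation is enough to witness it. This is why it has the same threshold as max-min fairness.

\section{Stable Assignment}\label{sec:stable}
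\subsection{Model}
There are now $K$ agents on each side of a market, and all perfect matchings are feasible. In each period every agent has a type from a known finite set. Types may be arbitrarily dependent, but they do not react to the planner. The utility of agent $j$ for partner $j'$ is a known function of $j$, $j'$ and their two current types. A respondent reveals her type.

The planner earns $1$ if no two agents strictly prefer each other to their assigned partners, and $0$ otherwise. Regret is again measured against the best fixed matching.

\subsection{Regret Analysis}
\begin{theorem}\label{thm:stable}
Let $K\ge40$ and $1\le m\le K$.
\begin{enumerate}
\item[(i)] If $m\le cK^{2/3}$ or $T\le\exp(c(K/m)^2)$, there is a market in which every policy has $R_T\ge cT$ for some i.i.d.\ type profiles.
\item[(ii)] For each $\epsilon>0$ there is $C_\epsilon$ such that, in every market, some policy has $R_T\le\epsilon T$ whenever
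\[
m\ge C_\epsilon K^{2/3}\quad\text{and}\quad T\ge K\log K\cdot\exp\bigl(C_\epsilon(K/m)^2\log(2K/m)\bigr).
\]
\end{enumerate}
\end{theorem}

Witnessing a blocking pair takes two reports. This raises the threshold from $\sqrt K$ to $K^{2/3}$. It also raises the logarithm of the required horizon from $K/m$ to about $(K/m)^2$. The exponent $2/3$ is inherited from known results on element distinctness \cite{AS,Amb07}; our part is the reduction in each direction.

\section{Conclusion}
For realized rank-based fairness, the value of feedback is determined by the polynomial approximation errors of the objective and the numbers \eqref{eq:z}. This answers the trade-off question of \cite{BNST} for that class of objectives, up to logarithms of the horizon.

Several questions remain. With own reports and many distinct goods, our bounds determine the order of the long-run average regret for generalized Gini objectives, but not the dependence of the learning time on the number of goods. Theorem~\ref{thm:stable} leaves a logarithmic gap in the exponent. Finally, our algorithms are not computationally efficient when $\M$ is exponentially large.

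\appendix
\begin{center}{\Large\bf Appendices}\end{center}

We write $a=m+1$, $b=K+1$, $n=K-m$ and $L(z)=\log(e/z)$. The symbol $\lesssim$ hides absolute constants. Functions are column vectors and signed measures are row vectors. The norm $\|\cdot\|$ is the supremum norm or its induced operator norm. Inner products and adjoints on $\{0,\dots,r\}$ use the uniform probability measure. When sizes vary we write $H_{K,m}$ and $z_j(K,m)$. In the lemmas, $j$ denotes a degree.

\section{Proofs for Section~\ref{sec:rank}}
Telescoping in \eqref{eq:z} gives
\begin{equation}\label{eq:ratio}
(a+j)(b-j)\,z_j=(a-j)(b+j)\,z_{j-1},\qquad1\le j\le m+1.
\end{equation}
Also $\sum_{r=a}^K\frac1{r(r+1)}=\frac n{ab}$. Hence, for $k\le m$ and $x=k(k+1)$,
\begin{equation}\label{eq:zbounds}
z_k\ge1-\frac{xn}{ab},\qquad
\frac{xn}{ab}\le\log\frac1{z_k}\le\frac{xn}{ab}\Bigl(1-\frac{x}{a(a+1)}\Bigr)^{-1}.
\end{equation}
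Let $q_{r,0},\dots,q_{r,r}$ be the orthonormal polynomials on $\{0,\dots,r\}$ with positive leading coefficients. The first lemma is classical, and we include its proof.

\begin{lemma}\label{lem:svd}
The matrix $H^*$ is stochastic. For $j\le m$, $Hq_{m,j}=\sqrt{z_j}\,q_{K,j}$ and $H^*q_{K,j}=\sqrt{z_j}\,q_{m,j}$.
\end{lemma}
\begin{proof}
The matrix $H$ is a product of matrices $H_{r,r-1}$, so it suffices to treat one of these. For it,
\[
(Hg)(s)=\tfrac srg(s-1)+\tfrac{r-s}rg(s),\qquad(H^*h)(x)=\tfrac{x+1}{r+1}h(x+1)+\tfrac{r-x}{r+1}h(x).
\]
Neither map raises degrees. Being adjoint, they send orthogonal polynomials to multiples of orthogonal polynomials. In degree $j$ they multiply leading coefficients by $1-j/r$ and $1+j/(r+1)$. The product of these numbers is $1-j(j+1)/(r(r+1))$.
\end{proof}

For $u=(u_0,\dots,u_m)$, let $H[u]$ be the matrix that sends $q_{m,j}$ to $u_jHq_{m,j}$. Define
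\[
\langle u,u'\rangle_z=\sum_{j=0}^m(2j+1)z_j\overline{u_j}u'_j,\qquad d_i=n+2i+1.
\]

\begin{lemma}\label{lem:basis}
Let $m\le K$.
\begin{enumerate}
\item[(i)] There are real sequences $\rho_0\equiv1,\rho_1,\dots,\rho_m$, where $\rho_i(j)$ is a polynomial of degree $i$ in $j(j+1)$, such that $\langle\rho_i,\rho_{i'}\rangle_z=\one\{i=i'\}\,ab/d_i$. Both $H[\rho_i]$ and $H[\rho_i]^*$ are stochastic matrices.
\item[(ii)] For $m\le m'\le K$ and $a'=m'+1$, we have entrywise
\[
H_{K,m'}^*H_{K,m}\ \ge\ \frac{(a'-a+1)\,b}{a'\,(n+1)}\,H_{m',m}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_r$ be the symmetric subspace of $(\mathbb C^2)^{\otimes r}$, the irreducible representation of $SU(2)$ of dimension $r+1$. It has the orthonormal basis $e_0,\dots,e_r$, where $e_s$ is the normalized sum of the strings with $s$ ones. We identify functions on $\{0,\dots,r\}$ with diagonal operators. We use Schur's lemma and the Clebsch--Gordan rule: for $r\le r'$, both $V_r\otimes V_{r'}$ and $\mathrm{Hom}(V_r,V_{r'})$ are isomorphic to $\bigoplus_{i=0}^rV_{r'-r+2i}$.

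\emph{Covariant maps.} Give $\mathcal B_r=\mathrm{End}(V_r)$ the inner product $\tr(X^*Y)/(r+1)$. Under conjugation it splits into irreducible subspaces $\mathcal B_{r,j}$ of dimension $2j+1$, for $0\le j\le r$. Each contains exactly one line of diagonal operators, its zero-weight space. The spin operators $J_1,J_2,J_3$ span $\mathcal B_{r,1}$, and $J_3$ is a nonconstant affine function of $s$. By the Clebsch--Gordan rule, $J_3^j\in\bigoplus_{i\le j}\mathcal B_{r,i}$. Counting dimensions and using orthogonality gives $q_{r,j}\in\mathcal B_{r,j}$.

Let $P:V_m\otimes V_n\to V_K$ be the orthogonal projection, and put $\mathcal H(X)=P(X\otimes I)P^*$. This map is covariant, that is, it commutes with conjugation. On diagonal operators it equals $H$. By Schur's lemma and Lemma~\ref{lem:svd}, its restriction to $\mathcal B_{m,j}$ is $\sqrt{z_j}$ times an isometry onto $\mathcal B_{K,j}$.

Every covariant map $\mathcal B_m\to\mathcal B_K$ therefore equals $u_j\mathcal H$ on $\mathcal B_{m,j}$ for some \emph{multiplier} $u$. It acts on diagonal operators as $H[u]$. The Hilbert--Schmidt inner product of two such maps is $\langle u,u'\rangle_z$. On the other hand, summing over matrix units shows that for $Y,Z\in\mathrm{Hom}(V_m,V_K)$,
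\begin{equation}\label{eq:kraus}
\bigl\langle X\mapsto YXY^*,\ X\mapsto ZXZ^*\bigr\rangle=\frac ab\,|\tr Y^*Z|^2 .
\end{equation}

\emph{Proof of (i).} Write $\mathrm{Hom}(V_m,V_K)=\bigoplus_{i=0}^mU_i$, with $U_i$ irreducible of dimension $d_i$. Set
\[
\Phi_i(X)=\frac b{d_i}\sum_YYXY^*,
\]
where $Y$ runs over a basis of $U_i$ that is orthonormal for $\tr Y^*Z$. This map is covariant; let $\rho_i$ be its multiplier. Schur's lemma gives $\sum YY^*=(d_i/b)I$ and $\sum Y^*Y=(d_i/a)I$. Thus $H[\rho_i]$ has nonnegative entries, row sums $1$ and column sums $b/a$. It follows that $\rho_i$ is real and that $H[\rho_i]$ and its adjoint are stochastic. The orthogonality relation follows from \eqref{eq:kraus}.

The map $w\mapsto P(\,\cdot\otimes w)$ from $V_n$ is equivariant, so it is a multiple of an isometry onto $U_0$. Hence $\mathcal H$ is a multiple of $\Phi_0$. Both send $I$ to $I$, so $\rho_0\equiv1$.

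The Casimir map $X\mapsto\sum_\alpha[J_\alpha,[J_\alpha,X]]$ acts on $\mathcal B_{m,j}$ as $j(j+1)$. It is a linear combination of the identity and $X\mapsto\sum_\alpha J_\alpha XJ_\alpha$. For $Y\in U_i$, the Clebsch--Gordan rule gives $YJ_\alpha\in U_{i-1}\oplus U_i\oplus U_{i+1}$. By \eqref{eq:kraus}, the multiplier $j(j+1)\rho_i(j)$ is therefore orthogonal to $\rho_{i'}$ for $i'>i+1$. By induction, $(j(j+1))^i$ lies in the span of $\rho_0,\dots,\rho_i$. Counting dimensions proves the claim about degrees.

\emph{Proof of (ii).} The map $\mathcal H_{K,m'}^*\mathcal H_{K,m}$ from $\mathcal B_m$ to $\mathcal B_{m'}$ is covariant, and it is a sum of maps of the form $X\mapsto YXY^*$. By \eqref{eq:kraus}, its coefficients in the basis $\Phi_i$ for the pair $(m',m)$ are nonnegative. Its multiplier is $z_j(K,m')$. Its coefficient on $\Phi_0=\mathcal H_{m',m}$ is therefore
\[
\frac{\sum_{j\le m}(2j+1)z_j(m',m)z_j(K,m')}{\sum_{j\le m}(2j+1)z_j(m',m)}
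=\frac{ab/(n+1)}{aa'/(a'-a+1)} .
\]
Here we used $z_j(m',m)z_j(K,m')=z_j(K,m)$ and the norm of $\rho_0$ from (i). Restricting to diagonal operators proves (ii).
\end{proof}

The next lemma is the key estimate. The $\rho_i$ are Racah polynomials, and we use their difference equation in an argument modelled on Carlson's inequality.

\begin{lemma}\label{lem:mult}
Let $F$ be a $C^2$ function vanishing outside $[1/2,2]$. Let $m<K$, $0<\delta\le1$ and $u_j=F(z_j/\delta)$. Then
\[
\max\{\|H[u]\|,\ \|H[u]^*\|\}\le C_F\sqrt{\delta L(\delta)},
\]
where $C_F$ depends only on $F$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $F$. Write $u=\sum_ic_i\rho_i$. By Lemma~\ref{lem:basis}, it suffices to bound $\sum_i|c_i|$.

\emph{Step 1: a difference operator.} For sequences $w$ on $\{0,\dots,m\}$, define
\[
(Dw)_j=\frac{(j+1)(a-j-1)(b+j+1)(w_j-w_{j+1})+j(a+j)(b-j)(w_j-w_{j-1})}{2(2j+1)} .
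\]
The coefficients of $w_{-1}$ and $w_{m+1}$ vanish. By \eqref{eq:ratio}, $D$ is self-adjoint for $\langle\cdot,\cdot\rangle_z$.

Take $w_j=(j(j+1))^i$ and put $y=j+1/2$. The first term of the numerator is a polynomial
\[
Q(y)=2i\,y^{2i+2}+2i(i+n+1)\,y^{2i+1}+\cdots,
\]
and the second term is $-Q(-y)$. Thus $Dw=(Q(y)-Q(-y))/(4y)$. This is a polynomial of degree at most $i$ in $j(j+1)=y^2-1/4$, with top coefficient $\varepsilon_i=i(i+n+1)$. Self-adjointness now gives $D\rho_i=\varepsilon_i\rho_i$.

For $i\ge1$ we have $d_i\le2(\varepsilon_i-\varepsilon_{i-1})$. Comparison with an integral gives, for any $\Lambda\ge n$,
\[
\sum_i\frac{d_i}{(1+\varepsilon_i/\Lambda)^2}\le n+1+2\Lambda\le4\Lambda .
\]
By Cauchy--Schwarz and the orthogonality of the $\rho_i$,
\begin{equation}\label{eq:carlson}
\Bigl(\sum_i|c_i|\Bigr)^2\le\frac{4\Lambda}{ab}\,\bigl\|u+\Lambda^{-1}Du\bigr\|_z^2 .
\end{equation}

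\emph{Step 2: the size of $Du$.} The indices with $z_j\in[\delta/2,2\delta]$ form an interval $\{j_1,\dots,j_2\}$. We may assume that it is nonempty. Let $\ell$ be its cardinality, and put $J=j_2+1$ and $\Lambda=nJ/\ell\ge n$. The sequence $Du$ vanishes outside $[j_1-1,j_2+1]$. We claim that on this range
\begin{equation}\label{eq:Du}
\sqrt{z_j}\,|(Du)_j|\lesssim\sqrt\delta\,\Lambda .
\end{equation}

By \eqref{eq:ratio},
\[
(a-j)(b+j)(z_{j-1}-z_j)=2njz_j,\qquad(a+j)(b-j)(z_{j-1}-z_j)=2njz_{j-1}.
\]
Consequently, with the conventions $u_{m+1}=0$ and $\psi_0^-=\psi_0^+$,
\[
(Du)_j=n\Bigl(\psi_j^++\frac{j^2}{2j+1}(\psi_j^+-\psi_j^-)\Bigr),\qquad
\psi_j^\pm=z_{j\pm1}\frac{u_j-u_{j\pm1}}{z_j-z_{j\pm1}} .
\]

The divided difference of $F(\cdot/\delta)$ at $z>z'$ is $O(1/z)$. For $z\le4\delta$ this follows from the derivative bound. For $z>4\delta$ it is either zero or has denominator at least $z/2$. It also vanishes unless $z'\le2\delta$. Hence $\sqrt{z_j}|\psi_j^\pm|\lesssim\sqrt\delta$, which proves \eqref{eq:Du} when $\ell\le3$.

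Now let $\ell\ge4$ and $j_0=j_1+\lfloor\ell/2\rfloor$. We show that $z_{j-1}-z_j\lesssim\delta/\ell$ for all $j\in[j_1-1,j_2+2]\cap[1,m+1]$.
\begin{itemize}
\item By \eqref{eq:ratio}, the ratios $z_{j-1}/z_j$ increase with $j$. Their product over $j_0\le j\le j_2$ is at most $4$. So they are at most $4^{2/\ell}$ for $j\le j_0$, which gives the bound for these $j$.
\item By \eqref{eq:z}, $z_j$ is a product of nonnegative decreasing affine functions of $j(j+1)$, and hence is convex in that variable. For $j>j_0$ this gives
\[
z_{j-1}-z_j\le\frac{2j\,z_{j_1}}{(j-j_1)(j+j_1+1)}\le\frac{8\delta}\ell .
\]
\end{itemize}
It follows that $z_j\lesssim\delta$ and $\psi_j^\pm=(z_j/\delta)F'(z_j/\delta)+O(1/\ell)$ on $[j_1-1,j_2+1]$. Therefore $|(Du)_j|\lesssim n(1+J/\ell)\lesssim\Lambda$, which proves \eqref{eq:Du}.

\emph{Step 3: conclusion.} Both $\|u\|_z^2$ and $\|\Lambda^{-1}Du\|_z^2$ are $O(\delta J\ell)$. So \eqref{eq:carlson} gives $(\sum_i|c_i|)^2\lesssim\delta\,nJ^2/(ab)$. Finally $J^2\le1+2j_2(j_2+1)$, and \eqref{eq:zbounds} gives $nJ^2/(ab)\le1+2\log(2/\delta)$.
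\end{proof}

Fix a smooth $G:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $F_0(z)=G(z)-G(2z)$. For $z>0$ we have $G(z)=\sum_{l\ge0}F_0(2^lz)$. Summing Lemma~\ref{lem:mult} over the levels $2^{-l}\delta$ gives
\begin{equation}\label{eq:highpass}
\bigl\|H[(G(z_j/\delta))_j]\bigr\|\lesssim\sqrt{\delta L(\delta)},\qquad0<\delta\le1.
\end{equation}

\begin{lemma}\label{lem:inverse}
If $p$ is a polynomial of degree at most $k\le m$ on $\{0,\dots,K\}$, then $p=Hg$ for some $g$ with $\|g\|\lesssim\sqrt{L(z_k)/z_k}\,\|p\|$.
\end{lemma}
\begin{proof}
Let $l_0$ be the least integer with $2^{-l_0}\le z_k$. Put $F_1(z)=F_0(z)/z$ and
\[
g=\sum_{l=0}^{l_0}2^l\,H[(F_1(2^lz_j))_j]^*\,p .
\]
For $j\le k$, the map $p\mapsto Hg$ multiplies $q_{K,j}$ by $\sum_{l\le l_0}F_0(2^lz_j)=G(z_j)-G(2^{l_0+1}z_j)=1$. So $Hg=p$. Lemma~\ref{lem:mult} gives $\|g\|\lesssim\sum_{l\le l_0}\sqrt{(l+1)2^l}\,\|p\|$, and this sum is at most a constant times its last term.
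\end{proof}

\begin{lemma}\label{lem:hide}
Let $1\le k\le m+1$. Let $\nu$ be a signed measure on $\{0,\dots,K\}$ with $\|\nu\|_1\le1$ that annihilates all polynomials of degree below $k$. Then $\|\nu H\|_1\lesssim\sqrt{z_kL(z_k)}$. Moreover, there is a probability measure $\mu$ on $\{0,\dots,K\}$ with
\[
\sum_x\frac{(\nu H)(x)^2}{(\mu H)(x)}\lesssim z_kL(z_k)^2 .
\]
Here $0/0=0$, and both bounds are read as $0$ when $k=m+1$.
\end{lemma}
\begin{proof}
If $k=m+1$ then $\nu H=0$, so let $k\le m$. Put $u_j=G(z_j/z_k)$, which equals $1$ for $j\ge k$. The range of $H-H[u]$ consists of polynomials of degree below $k$. Hence $\nu H=\nu H[u]$, and \eqref{eq:highpass} gives the first bound.

For the second bound, put $x=k(k+1)$. Let $a'=m'+1$ be the largest integer in $[a,b]$ with $1/a-1/a'\le1/(2x)$. By \eqref{eq:zbounds}, $z_k(m',m)\ge1/2$, so $z_k\le z_k(K,m')\le2z_k$. The first bound, applied to $(K,m')$, shows that $\nu'=\nu H_{K,m'}$ satisfies $\|\nu'\|_1^2\lesssim z_kL(z_k)$. This also holds if $m'=K$, because then $z_k\ge1/2$.

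Let $\pi$ be the constant in Lemma~\ref{lem:basis}(ii). If $a'=b$, then $\pi=1$. Otherwise maximality of $a'$ gives $(a'-a+1)/(aa')>1/(2x)$, and \eqref{eq:zbounds} gives
\[
\frac1\pi\le\frac{2x(n+1)}{ab}\le4\log\frac1{z_k}.
\]
We may assume $\nu'\ne0$. Set $\mu=|\nu'|H^*_{K,m'}/\|\nu'\|_1$. By Lemma~\ref{lem:basis}(ii),
\[
\mu H\ \ge\ \pi\,|\nu'|H_{m',m}/\|\nu'\|_1\ \ge\ \pi\,|\nu H|/\|\nu'\|_1 .
\]
The sum in the statement is thus at most $\|\nu'\|_1\|\nu H\|_1/\pi\le\|\nu'\|_1^2/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} We first show that for every $\tau>0$ there are $g$ and $g_\circ$ with
\begin{equation}\label{eq:estimator}
\|f-g_\circ-Hg\|\le\sqrt2\,\Psi(\tau),\qquad\|g\|\lesssim\Psi(\tau)\sqrt{\tau\log^3(2+\tau)} .
\end{equation}
For $l\ge0$, let $k_l$ be the largest index with $z_{k_l}\ge2^{-l}$. Let $p_l$ be a best approximation to $f$ of degree at most $k_l$. Then $p_0$ is a constant, which we take as $g_\circ$. Since $z_{k_l+1}<2^{-l}$, definition \eqref{eq:Psi} gives
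\[
\|f-p_l\|\le\Psi(\tau)\sqrt{1+\tau2^{-l}} .
\]
Let $l^*\ge0$ be the least integer with $2^{l^*}\ge\tau$. For $1\le l\le l^*$ we have $\|p_l-p_{l-1}\|\lesssim\Psi(\tau)\sqrt{\tau2^{-l}}$. By Lemma~\ref{lem:inverse}, $p_l-p_{l-1}=Hg_l$ with $\|g_l\|\lesssim\Psi(\tau)\sqrt{\tau l}$. The sum $g=\sum_{l=1}^{l^*}g_l$ satisfies \eqref{eq:estimator}.

Now consider Algorithm~\ref{alg} with any $g,g_\circ$. Conditional on the rewards and the sets $S_t$, the payoffs form a fixed sequence in $[-\|g\|,\|g\|]$. On such a sequence, Hedge and INF have expected regret $O(\|g\|\sqrt{\Gamma T})$ \cite{CBL,AB}. The set $S_t$ is independent of the rewards and of $\phi_t$. By \eqref{eq:W}, averaging over it gives $W_{Hg}$, which is within $\|f-g_\circ-Hg\|$ of $W_f-g_\circ$. Hence
\[
R_T/T\lesssim\|f-g_\circ-Hg\|+\sqrt{\Gamma/T}\,\|g\| .
\]
The algorithm minimizes the right side. Applying \eqref{eq:estimator} with $\tau=T/(\Gamma\log^3T)$ proves the upper bound.

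\emph{Lower bound.} Fix $1\le k\le m+1$ with $E_{k-1}(f)>0$. By linear programming duality, there is $\nu$ with $\|\nu\|_1=1$ and $\nu f=E_{k-1}(f)$ that annihilates all polynomials of degree below $k$. Take $\mu$ from Lemma~\ref{lem:hide}. For $\theta\in[0,1]$, define probability measures
\[
P=\tfrac12(\mu+|\nu|),\qquad P'=P+\tfrac\theta2\nu .
\]
Their welfare gap is $\Delta=P'f-Pf=\theta E_{k-1}(f)/2$. Both dominate $\mu/2$. So the $\chi^2$ and Kullback--Leibler divergences between $PH$ and $P'H$, in either order, are at most $\kappa=C\theta^2z_kL(z_k)^2$.

Choose the largest $\theta\le1$ with $T\kappa\le\Gamma/8$. If $z_k\ge T^{-2}$, then $L(z_k)\lesssim\log T$. Otherwise $Tz_kL(z_k)^2\lesssim1$, and $\theta\gtrsim1$. In both cases
\begin{equation}\label{eq:gap}
\Delta\gtrsim\frac{E_{k-1}(f)}{\sqrt{1+z_kT\log^2T/\Gamma}} .
\end{equation}

Independently for each allocation and period, draw a count and give reward $1$ to a uniformly random set of that many agents. The others receive $0$. In the null instance all counts have law $P$. In instance $h\in\M$, the counts of allocation $h$ have law $P'$ instead. Every other allocation then loses $\Delta$ per period.

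The agents are exchangeable. Whichever agents are asked, adaptively or not, the answers have the law of the reports of agents $1,\dots,m$. For each allocation, the number of ones among them has law $PH$ or $P'H$, and their positions are uniform. Write $\E_0$ and $\E_h$ for expectation in the null instance and in instance $h$.

For own reports, let $N_h$ count the plays of $h$. The chain rule and Pinsker's inequality give $\E_hN_h\le\E_0N_h+T\sqrt{\kappa\E_0N_h/2}$. Averaging over $h$ gives
\[
\frac1A\sum_h\E_hN_h\le\frac TA+T\sqrt{\frac{\kappa T}{2A}}\le\frac{3T}4 .
\]

For full reports, let $Z_h$ be the likelihood ratio of instance $h$ to the null. Under the null it has mean $1$ and variance at most $e^{T\kappa}-1\le A^{1/8}-1$. By Cauchy--Schwarz, for every $t$,
\[
\frac1A\sum_h\E_0\bigl[\one\{\phi_t=h\}Z_h\bigr]\le\frac1A+\sqrt{\frac{A^{1/8}-1}A}\le\frac34 .
\]

In either case some instance has regret at least $T\Delta/4$. Maximizing \eqref{eq:gap} over $k$ finishes the proof.
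\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:market}]
Take $P,P'$ and $\Delta$ as above with $\Gamma$ replaced by $1$. We define two instances $h\in\{0,1\}$. In each period draw a fair bit $\xi$. Then draw a uniformly random set $S$ whose size has law $P'$ if $\xi=h$, and law $P$ otherwise. An agent $j\in S$ values the bundle $\phi_\xi(j)$ at $1$. All other values are $0$.

Let $V_h(\phi)$ be the expected welfare of $\phi$ in instance $h$. Then $V_h(\phi_h)=P'f/2$. For any $\phi$, the sets $I_\xi=\{j:\phi(j)=\phi_\xi(j)\}$ are disjoint. Hence $f(|S\cap I_0|)+f(|S\cap I_1|)\le f(|S|)$, and
\[
V_0(\phi)+V_1(\phi)\le(Pf+P'f)/2 .
\]
The optimality gaps of $\phi$ in the two instances are therefore nonnegative and sum to at least $\Delta/2$.

Even if $\xi$ is revealed, the transcripts have divergence at most $T\kappa\le1/8$, and so total variation distance at most $1/4$. The two regrets thus sum to at least $3T\Delta/8$. Apply \eqref{eq:gap}.
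\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:types}]
Put $m_0=\lfloor m/N\rfloor$, $\gamma=T^{-1/3}$ and $\tau=\gamma T/(K\log N\log^3T)$. Take $g$ from \eqref{eq:estimator} for sample size $m_0$. In each period, follow Hedge with probability $1-\gamma$. Otherwise explore: pick $m$ agents uniformly, assign them independent uniform types, complete the allocation, and ask them.

For each $\phi$, let $O_\phi$ be the set of respondents $j$ who received the type $\phi(j)$. Its size is $\mathrm{Bin}(m,1/N)$, so $p=\mathbb P(|O_\phi|\ge m_0)\ge1/2$. Given its size, it is a uniformly random set of agents. If $|O_\phi|\ge m_0$, let the payoff of $\phi$ be $1/p$ times the average of $W_g$ over the $m_0$-subsets of $O_\phi$. Otherwise let it be $0$. This payoff is bounded by $2\|g\|$ and has mean $W_{H_{K,m_0}g}(X_t(\phi))$.

Update an anytime version of Hedge in the exploration periods only. Its expected regret on them is $O(\|g\|\sqrt{\gamma T\log A})$, and $\log A\le K\log N$. Dividing by $\gamma$, and adding the bias and the cost of exploration, gives
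\[
R_T\lesssim\gamma TE_0(f)+T\Psi_{K,m_0}(\tau)+\|g\|\sqrt{TK\log N/\gamma} .
\]
By \eqref{eq:estimator}, the last term is $O(T\Psi_{K,m_0}(\tau))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For (i), $E_0(f)$ and $E_1(f)$ are of constant order and $E_2(f)=0$. Moreover, \eqref{eq:ratio} gives $z_2\ge1/10$ when $m\ge2$.

For the other parts we use a result of Nayak and Wu \cite{NW}, which extends \cite{Paturi}. Suppose a polynomial lies in $[-1/3,4/3]$ on $\{0,\dots,r\}$. Suppose also that it is at most $1/3$ at one integer and at least $2/3$ at another, both in $[r/4,3r/4]$ and at distance $h$. Then its degree is $\Omega(r/h)$.

For (iii), this gives $E_{k-1}(f)\ge1/3$ for $k\le\lceil cK\rceil$. Take $k=\min\{m+1,\lceil cK\rceil\}$. By \eqref{eq:zbounds}, $z_k\le e^{-c'n}$ for a constant $c'>0$, and Theorem~\ref{thm:main} applies.

For (ii), we first check that $E_{k-1}(f)=\Theta(1/k)$ for $k\le2cK$, when $c$ is small. The upper bound is Jackson's theorem for Lipschitz functions. For the lower bound, let $p$ have degree below $k$ and error $\epsilon$, and put $h=\lceil6\epsilon K\rceil$. If $h>K/8$, then $\epsilon\gtrsim1$. Otherwise, on $\{h,\dots,K-h\}$, the polynomial
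\[
\frac K{2h}\bigl(p(s+h)-2p(s)+p(s-h)\bigr)
\]
is within $1/3$ of $(1-|s-K/2|/h)^+$. So $h\gtrsim K/k$, which forces $h\ge2$ and $\epsilon\gtrsim1/k$.

Now put $k^*=\min\{m,\sqrt{m\log T}\}$. By \eqref{eq:zbounds}, $z_k\le T^{-2}$ at $k=\min\{m+1,\lceil C\sqrt{m\log T}\rceil\}$. This gives the lower bound. For the upper bound, let $c'$ be a small constant. The terms of \eqref{eq:Psi} with $k\ge c'k^*$ are $O(1/k^*)$. For smaller $k$, \eqref{eq:zbounds} gives $z_k\ge T^{-1/4}$. Those terms are $O(T^{-3/8}\log^{3/2}T)$, which is $O(1/k^*)$ because $m\le\sqrt T$.
\end{proof}

\section{Proofs for Sections~\ref{sec:maxmin} and~\ref{sec:envy}}
Here $f(s)=\one\{s=K\}$. Put $y_k=\prod_{i=1}^k\frac{b-i}{b+i}$, and note that
\begin{equation}\label{eq:y}
\log\frac1{y_k}=\sum_{i=1}^k2\operatorname{artanh}\frac ib\ \ge\ \frac{k(k+1)}b .
\end{equation}
We need the approximation error of $f$ with its exact exponent. A binomial-tail version of the following lower bound appears in \cite{BMTW}.

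\begin{lemma}\label{lem:and}
For $1\le k\le K$, we have $\sqrt{y_k/L(y_k)}\lesssim E_{k-1}(f)\le\sqrt{2y_k}$.
\end{lemma}
\begin{proof}
For $K'>K$, the last row of $H_{K',K}$ is the point mass at $K$. Lemma~\ref{lem:svd} therefore gives $q_{K,j}(K)=\sqrt{z_j(K',K)}\,q_{K',j}(K')$. As $K'\to\infty$, we have $z_j(K',K)\to y_j$ by \eqref{eq:ratio}. The rescaled $q_{K',j}$ tend to the orthonormal Legendre polynomials, whose endpoint value is $\sqrt{2j+1}$. Hence $q_{K,j}(K)^2=(2j+1)y_j$.

Since $(2j+1)y_j=(b+j)y_j-(b+j+1)y_{j+1}$ and $y_b=0$,
\begin{equation}\label{eq:tail}
\frac1b\sum_{j=k}^Kq_{K,j}(K)^2=\frac{b+k}b\,y_k\in[y_k,2y_k].
\end{equation}
The left side is the least value of $\sum_s(f(s)-p(s))^2$ over polynomials $p$ of degree below $k$. Thus $\sqrt{y_k/b}\le E_{k-1}(f)\le\sqrt{2y_k}$.

Put $\delta=y_k/2$, and let $k'$ be the first index with $y_{k'}\le\delta$. If $k'>b/2$, then \eqref{eq:y} gives $L(y_k)\gtrsim b$, and we are done. Otherwise $y_{k'}\ge y_{k'-1}/3\ge\delta/3$.

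Apply \eqref{eq:highpass} to the pair $(K',K)$, take the last row, and let $K'\to\infty$. This shows that the functional
\[
\nu g=\sum_jG(y_j/\delta)\,\langle g,q_{K,j}\rangle\,q_{K,j}(K)
\]
has $\|\nu\|_1\lesssim\sqrt{\delta L(\delta)}$. It annihilates polynomials of degree below $k$. By \eqref{eq:tail}, $\nu f\ge y_{k'}\ge\delta/3$. The claim follows from $E_{k-1}(f)\ge\nu f/\|\nu\|_1$.
\end{proof}

\begin{lemma}\label{lem:Psi}
For $\tau\ge1$, put $\lambda_1=\beta\log\tau$ and $\lambda_2=a^2/b$. Then
\[
\max\Bigl\{\frac{e^{-\lambda_1/2}}{\sqrt{1+\lambda_1}},\ e^{-C\lambda_2}\Bigr\}\ \lesssim\ \Psi(\tau)\ \le\ \sqrt2\,\exp\Bigl(-\frac{\lambda_1\lambda_2}{2(\lambda_1+\lambda_2)}\Bigr).
\]
\end{lemma}
\begin{proof}
For the upper bound, put $\eta=\lambda_1/(\lambda_1+\lambda_2)$. By Lemma~\ref{lem:and}, it suffices to show that $y_k/(1+\tau z_k)\le e^{-\eta\lambda_2}$ for each $k$. If $k(k+1)>\eta a(a+1)$, this follows from \eqref{eq:y}. Otherwise \eqref{eq:zbounds} and \eqref{eq:y} give $y_k\le z_k^{(1-\eta)a/n}\le z_k^{(1-\eta)\beta}$. Since $z^\gamma/(1+\tau z)\le\tau^{-\gamma}$ for $\gamma\in[0,1]$, the ratio is at most $e^{-(1-\eta)\lambda_1}=e^{-\eta\lambda_2}$.

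For the first lower bound, if $\beta=1$ we take $k=1$ and use $E_0(f)=1/2$. If $\beta=a/n<1$, let $k$ be the first positive index with $z_k\le1/\tau$. By \eqref{eq:ratio} and the convexity of $\operatorname{artanh}$, for $j\le m$,
\[
\log\frac1{z_j}=\sum_{i=1}^j2\Bigl(\operatorname{artanh}\frac ia-\operatorname{artanh}\frac ib\Bigr)\ge\frac na\log\frac1{y_j}.
\]
Hence $y_{k-1}\ge z_{k-1}^\beta\ge\tau^{-\beta}$. Since $k\le a<b/2$, we get $y_k\ge\tau^{-\beta}/3$. Now apply Lemma~\ref{lem:and} to $\Psi(\tau)\ge E_{k-1}(f)/\sqrt2$.

Finally, $\Psi(\tau)\ge E_m(f)\gtrsim y_a\ge e^{-C\lambda_2}$. The last inequality follows from the sum in \eqref{eq:y} if $a\le b/2$, and from $y_a\ge y_K\ge4^{-b}$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxmin}]
We have $a/b\le\beta\le2a/b$. Therefore
\[
\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\ \ge\ \lambda_1-\frac{\lambda_1^2}{\lambda_2}\ \ge\ \lambda_1-\frac{4\log^2\tau}b .
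\]
If $K\ge\log^2T$ and $\tau\le2T$, Lemma~\ref{lem:Psi} thus gives $\Psi(\tau)\lesssim\tau^{-\beta/2}$; this is trivial for $\tau<1$. Together with the first lower bound of that lemma, Theorem~\ref{thm:main} gives (i).

For (ii), we may assume that $T$ exceeds a constant. Since $T\ge\Gamma^2$, both arguments of $\Psi$ in Theorem~\ref{thm:main} have logarithm of order $\log T$. So $\min\{\lambda_1,\lambda_2\}$ is of order $\lambda$. Use Lemma~\ref{lem:Psi} and $\lambda_1\lambda_2/(\lambda_1+\lambda_2)\ge\min\{\lambda_1,\lambda_2\}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envy}]
Put $X_t^j(\phi)=1-\max_{j'}(v_t^j(\phi(j'))-v_t^j(\phi(j)))$. This lies in $[0,1]$ and is determined by the report of agent $j$. Moreover $\min_jX^j_t(\phi)=1-ev_t(\phi)$. The upper bound is Theorem~\ref{thm:main} with $A=K!$.

For the lower bound, one agent always values a special good at $1$ and all other goods at $0$. Index the remaining agents and goods by the residues modulo $K-1$. Draw $\xi$ and a set $S$ of these $K-1$ agents as in the proof of Proposition~\ref{prop:market}. An agent $j\in S$ values only good $j+\xi$, and an agent outside $S$ values only the special good.

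All goods are allocated, so envy is $0$ if everyone receives her valued good, and $1$ otherwise. The former happens exactly when $|S|=K-1$ and the matching is the shift by $\xi$. The proof of Proposition~\ref{prop:market} now applies with $K-1$ agents. The threshold follows from Lemma~\ref{lem:Psi}, as in Theorem~\ref{thm:maxmin}(ii).
\end{proof}

\section{Proofs for Section~\ref{sec:stable}}
Say that a function of several finite-valued variables has degree at most $d$ if it is a sum of functions of at most $d$ variables each. We use two known facts.
\begin{enumerate}
\item[(F1)] Consider the indicator that $r$ variables with values in $\{1,\dots,r^2\}$ are distinct. Approximating it uniformly within $1/3$ requires degree $\Omega(r^{2/3})$ \cite{AS,Amb05}.
\item[(F2)] Consider the indicator that some two of $r$ variables satisfy a given relation, which may depend on their indices. It is within $\epsilon$ of a $[0,1]$-valued function of degree $O_\epsilon(r^{2/3})$, whatever the alphabet. This function is the acceptance probability of the amplified quantum algorithm of \cite{Amb07,CE}; its degree is at most twice the number of queries \cite{Beals}.
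\end{enumerate}
The padding and grouping steps below follow those used for Boolean functions in \cite{BW,HV}.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Part (i).} Consider two lists of $r$ labels from $\{1,\dots,4r^2\}$. Suppose the indicator that they share no label has a degree-$d'$ approximation with error $1/10$. Average this approximation over all splits of $2r$ labels into two lists of length $r$. The result lies in $[-0.1,1.1]$. It is at least $0.9$ if the labels are distinct, and at most $0.6$ otherwise. Composing with a fixed polynomial and applying (F1) gives $d'\gtrsim r^{2/3}$.

By duality, for some constant $c_0$ and $d=\lceil c_0r^{2/3}\rceil$, there are laws $P_0,P_1$ on pairs of lists that agree on every set of fewer than $d$ entries. Their probabilities $p_0,p_1$ of sharing no label satisfy $p_1-p_0\ge1/5$.

Let $r\le K$, and define instances $h\in\{0,1\}$ as follows. In each period draw a fair bit $\xi$. Draw the lists from $P_1$ if $\xi=h$, and from $P_0$ otherwise. On each side, assign the ranks $1,\dots,K$ by an independent uniform permutation. An agent of rank $i\le r$ receives the $i$-th label of her side's list. Her type consists of $\xi$, her rank, and her label if she has one.

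The two members of a pair $(j,j')$ obtain the same utility. If they have equal labels, it is the sum of their ranks. Otherwise it is $1$ when $j'=j+\xi\bmod K$, and $0$ when not.

If no label is shared, the shift by $\xi$ is the unique stable matching. Otherwise, take the smallest shared label and its holder of largest rank on each side. These two agents are each other's strict first choices, so every stable matching pairs them. They form a uniformly random pair, so a fixed matching contains them with probability $1/K$.

The best matching therefore earns at least $p_1/2$ in each instance. The expected rewards of any one matching in the two instances sum to at most $(p_0+p_1)/2+2/K$. Its two gaps thus sum to at least $1/10-2/K\ge1/20$. It remains to bound the total variation distance between the transcripts by $1/2$.

The answers in a period can be simulated from $\xi$ and $m$ uniformly drawn ranks on each side, with their labels. These data have the same law in both instances unless at least $d$ labelled ranks are drawn. If $2m<c_0K^{2/3}$, take $r=K$, and this never happens. Otherwise take $r=\min\{K,\lfloor(c_1K/m)^3\rfloor\}$ with $c_1=c_0/(4e)$. For small $c$, the condition $3\le T\le\exp(c(K/m)^2)$ ensures $r\ge1$. Then $d\gtrsim(K/m)^2$, and the probability of drawing $d$ labelled ranks is at most
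\[
\binom{2r}d\Bigl(\frac mK\Bigr)^d\le\Bigl(\frac{2erm}{dK}\Bigr)^d\le2^{-d}.
\]
The transcripts are thus within $T2^{-d}\le1/2$ when $c$ is small.

\emph{Part (ii).} Partition the $2K$ agents into $B$ groups of size at most $4K/B$, where $2\le B\le K$. Treat the types in each group as one variable. A matching $\phi$ is unstable exactly when the union of some two groups contains a blocking pair. By (F2), its reward is within $\epsilon/4$ of a $[0,1]$-valued function $Q_\phi$ of degree at most $d=O_\epsilon(B^{2/3})$.

Fix a reference type profile. For a profile $\theta$ and a set $S$ of groups, let $\theta^S$ agree with $\theta$ on $S$ and with the reference elsewhere. M\"obius inversion gives
\[
Q_\phi(\theta)=\sum_{|S|\le d}Q_{\phi,S}(\theta),\qquad Q_{\phi,S}(\theta)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}Q_\phi(\theta^{S'}).
\]
The terms with $|S|>d$ vanish because of the degree bound. Each remaining term depends only on the groups in $S$ and is bounded by $2^d$.

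In each period, draw $S$ uniformly from the at most $(B+1)^d$ sets of size at most $d$, and ask every agent in those groups. Multiplying $Q_{\phi,S}$ by the number of sets gives an unbiased estimate of $Q_\phi$ for all $\phi$ at once. This estimate is bounded by $(3B)^d$. Hedge over the $K!$ matchings then gives
\[
R_T\le\epsilon T/2+C(3B)^d\sqrt{TK\log K}.
\]
The number of respondents is at most $4dK/B\le C'_\epsilon K/B^{1/3}$, where we may take $C'_\epsilon\ge2$. Choose $B=\lceil(C'_\epsilon K/m)^3\rceil$. This meets the feedback limit, and $B\le K$ when $m\ge C'_\epsilon K^{2/3}$. Finally, $d\log(3B)=O_\epsilon((K/m)^2\log(2K/m))$, which proves (ii).
\end{proof}

\end{document}
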